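# Optimal Rates of Attack Impact Against Correlated Equilibria with Adaptive Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the repeated play of a finite game in which an adversary can take over the mediator's signal. We ask how small the utility loss before detection can be made when the mediator is designed together with the detector. The mediator must draw from a correlated equilibrium given all its past recommendations, any player may be the victim, and attacks need not be stationary. For every game and reference equilibrium, we determine the minimax loss up to game-dependent constants, for every large mean time between false alarms $\gamma$ and every small minimum per-step attack cost $\epsilon\ge0$. The loss is either bounded, of order $\log\gamma$, or governed by an integer $d$ between one and the number of players. In the last case it has order $\gamma^{1/(d+1)}$ for $\epsilon=0$, and order $\epsilon^{-1/(2^d-1)}\log\gamma$ for fixed small $\epsilon>0$ as $\gamma\to\infty$. Every such $d$ occurs at a welfare-maximizing equilibrium of some game.

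## 1 Introduction

A correlated equilibrium (CE) is implemented by a mediator that privately recommends an action to each player (Aumann 1987). The players have reason to obey only as long as the recommendations follow the announced law. A compromised mediator can therefore harm them until the change is noticed.

Kazari, Kanellopoulos, and Dán (2025) posed this as a quickest detection problem. Their mediator samples independently from a fixed CE, and their adversary switches to a distribution that costs a victim at least $\epsilon>0$ per step. If the mean time between false alarms (MTBFA) is $\gamma\to\infty$, the optimal attack impact in their model has order $\epsilon^{-1}\log\gamma$ for small $\epsilon$. No detector does better.

The mediator, however, can do better. An attack hides in the fluctuations of the utilities under honest play. A mediator with memory can damp these fluctuations by moving among the equilibria of the game, which lets the players use lower alarm thresholds. The difficulty is that an equilibrium that compensates one player brings fluctuations of its own, and these may need compensation in turn.

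In this paper we determine how much can be gained in this way. We allow every mediator that draws from a CE given its past recommendations, every randomized detector, and non-stationary attacks on any player. Our contributions, for small $\epsilon$ and large $\gamma$, are as follows.

- We associate with each CE of an $N$-player game a *depth* $d\in\{1,\dots,N,\infty\}$, computable by linear programming. For finite $d$ we prove upper and lower bounds on the impact that match up to game-dependent constants, uniformly in $\epsilon$ and $\gamma$. The two extreme regimes are $\gamma^{1/(d+1)}$ and $\epsilon^{-1/(2^d-1)}\log\gamma$.
- For infinite depth we show that the impact is either bounded or of order $\log\gamma$, and we give the exact criterion.
- We construct welfare-maximizing equilibria of every finite depth. With two players, memory can thus reduce the factor $\epsilon^{-1}$ to $\epsilon^{-1/3}$ at no cost in long-run utility. With three players it can reduce it to $\epsilon^{-1/7}$.

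Closest to our work in the detection literature, besides Kazari et al., are Ramtin, Nain, and Towsley (2025, 2026), who study changes that shrink as $\gamma$ grows. Our rate for $d=1$, including the square-root law, has the form found there. Ram and Ramdas (2026) obtain sharp delays for changes in a bounded mean, and Gauthier, Bach, and Jordan (2026) test sequentially for departures from equilibrium. None of these works designs the law of the honest process. Game managers with feedback appear in Neely (2013), and schedules with bounded cumulative losses in Balan, Richards, and Luke (2008), in both cases without a detection problem.

Mathematically, the closest work is that of Ajdarów (2025) on strongly connected Markov decision processes with counters. He shows that the termination time from counter values $n$ is, in probability, either $n^{k\pm o(1)}$ for an integer $k$ or at least $2^{n^{1/2-o(1)}}$. Integer exponents, and the idea of correcting noise within a subspace, are already present there. For our problem we obtain constant-factor bounds, the exact range of exponents, and the dependence on $\epsilon$. The definition of depth follows the pattern of facial reduction (Borwein and Wolkowicz 1981), where exponents that halve at each step are also familiar (Sturm 2000). Our upper bounds use steering in the manner of Blackwell (1956) and drift estimates in the manner of Hajek (1982).

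Section 2 gives the background and Section 3 the model. Section 4 presents the strategies and the main results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Background

### 2.1 Correlated Equilibrium

Consider a game with $N$ players, a finite set of action profiles $\mathcal A=\prod_i\mathcal A^i$, and utilities $u=(u^1,\dots,u^N):\mathcal A\to\mathbb R^N$. A distribution $\rho$ on $\mathcal A$ is a CE if
$$\mathbb E_\rho\big[u^i(a^i,a^{-i})\big]\ge \mathbb E_\rho\big[u^i(\chi(a^i),a^{-i})\big]$$
for every player $i$ and every map $\chi:\mathcal A^i\to\mathcal A^i$. The CEs form a polytope $\mathcal P$. The welfare of $\rho$ is $\sum_i\mathbb E_\rho[u^i]$.

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the unit vectors, and $\mathbf 1$ for their sum. Inequalities between vectors are coordinatewise.

### 2.2 Stopping Variables and CUSUM

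A detector is a possibly randomized stopping time $T\in\{1,2,\dots,\infty\}$. Its MTBFA is $\mathbb E^{(\infty)}[T]$, the expectation in the absence of an attack. For increments $x_1,x_2,\dots$, the CUSUM statistic (Page 1954) is given by $R_0=0$ and
$$R_t=(R_{t-1}+x_t)^+=\max_{0\le k\le t}\sum_{l=k+1}^t x_l. \tag{1}$$
Following Lorden (1971), we evaluate a detector at the worst change time and the worst preceding history.

## 3 Problem Formulation

Fix a reference equilibrium $\pi\in\mathcal P$ and let $u_\pi=\mathbb E_\pi[u]$. Define the loss vector and its mean by
$$V(\mathbf a)=u_\pi-u(\mathbf a),\qquad m(\rho)=\mathbb E_\rho[V].$$
At time $t$ the players receive and follow the recommendations $\mathbf s_t\in\mathcal A$, and we write $V_t=V(\mathbf s_t)$. All constants, including those in $\asymp$ and $O(\cdot)$, depend only on $u$, $\mathcal P$ and $\pi$.

### 3.1 Attack and Defense Model

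A *mediator* $\mathsf M$ is a law for $(\mathbf s_t)_{t\ge1}$ under which the conditional law of $\mathbf s_t$ given $\mathbf s_1,\dots,\mathbf s_{t-1}$ always lies in $\mathcal P$. Obedience is then optimal in each round, whatever the players have learned about earlier rounds. A history is *feasible* if it has positive probability under $\mathsf M$.

The detector may use the whole history and its own independent coins. Our upper bounds need much less: each player watches only her own utilities, and play stops at the first alarm. The adversary knows the mediator and the detection rule, but not the detector's coins.

### 3.2 Attacker-Defender Game

**Defender's Strategy.** The defender chooses a pair $(\mathsf M,T)$ with $\mathbb E^{(\infty)}[T]\ge\gamma$.

**Adversary's Strategy.** The adversary chooses a victim $i$, a start time $\nu$, and a feasible history $\eta$ of length $\nu-1$ after which $T\ge\nu$ has positive probability. It then replaces the next $n\ge0$ signals by a sequence with any law.

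**Cost Function.** Let $T'=\min\{T,\nu+n-1\}$. The attack has
$$\text{loss}=\mathbb E\Big[\sum_{t=\nu}^{T'}V^i_t\,\Big|\,\eta,\,T\ge\nu\Big],\qquad \text{duration}=\mathbb E\big[T'-\nu+1\,\big|\,\eta,\,T\ge\nu\big].$$
For $\epsilon\in[0,1]$, the attack is *admissible* if $\text{loss}\ge\epsilon\cdot\text{duration}$. The *impact* $I_\epsilon(\mathsf M,T)$ is the supremum of the loss over admissible attacks. We study
$$I^*(\epsilon,\gamma)=\inf\big\{I_\epsilon(\mathsf M,T):\ \mathbb E^{(\infty)}[T]\ge\gamma\big\}.$$

By Wald's identity, the stationary attacks of Kazari et al. are admissible for every $n$, and their impact is recovered as $n\to\infty$. Our upper bounds therefore cover these attacks.

## 4 Characterization of the Optimal Impact

We first define the quantities that determine the rates.

**Definition 1.** For a subspace $L\subseteq\mathbb R^N$, let
$$\mathcal P(L)=\{\rho\in\mathcal P:\ V(\mathbf a)\in L\text{ whenever }\rho(\mathbf a)>0\},$$
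$$K(L)=\{m(\rho)+z:\ \rho\in\mathcal P(L),\ z\in L,\ z\ge0\}.$$
Set $L_0=\mathbb R^N$. As long as $0\in K(L_j)$, let $L_{j+1}$ be the span of the smallest face of $K(L_j)$ that contains $0$. The *depth* $d$ of $\pi$ is the first $j$ with $0\notin K(L_j)$. If there is no such $j$, then $d=\infty$.

The set $\mathcal P(L)$ is a possibly empty face of $\mathcal P$, and $K(L)$ is a polyhedron contained in $L$. Informally, $L_{j+1}$ is the space in which the mediator can steer freely while its noise stays in $L_j$. The vector $z$ lets it write off a player's surplus.

Since $m(\pi)=0$, we have $d\ge1$. The subspaces $L_j$ decrease, and they are constant once two consecutive ones agree. Hence $d\le N$ or $d=\infty$.

A point lies in the relative interior of the smallest face containing it. So there is $\beta\in(0,1]$ such that, for every integer $1\le j\le d$,
$$y\in L_j,\ |y|\le N\beta\quad\Longrightarrow\quad y=m(\rho)+z\ \text{ for some }\rho\in\mathcal P(L_{j-1}),\ z\in L_{j-1},\ z\ge0. \tag{2}$$
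We fix one such pair $(\rho,z)$ for each $(j,y)$. The constant $D=N+2\max_{\mathbf a}|V(\mathbf a)|$ bounds both $|V(\mathbf a)|$ and $|V(\mathbf a)+z|$. We put $\kappa=\beta/(40D^2)$.

**Definition 2.** The equilibrium $\pi$ is *safe* if for every $\lambda\in\mathbb R^N_+$ there is $\rho\in\mathcal P$ under which $\lambda\cdot V\le0$ with probability one.

**Definition 3.** Let $d<\infty$, $h\ge1$ and $1/h\le\theta\le1$. Put $\theta_1=\theta$ and $\theta_{j+1}=\theta_j\max\{\theta_j,1/h\}$, and define $\Psi=\Psi(\theta,h)=\theta_{d+1}$.

The recursion squares its argument until it falls below $1/h$, and afterwards divides it by $h$. Both operations are increasing and the recursion always takes the larger result, so
$$\Psi(\theta,h)=\max_{1\le j\le d}\theta^{2^j}h^{j-d},\qquad h^{-d-1}=\Psi(1/h,h)\le\Psi(\theta,h)\le\theta. \tag{3}$$

### 4.1 The Defender's Strategy

Player $i$ computes the statistic $R^i_t$ in (1) with increments $V^i_t-\epsilon/2$. For $H\ge0$, let $T_H$ be the first time at which some $R^i_t$ exceeds $H$.

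**Proposition 1.** For every mediator, $I_\epsilon(\mathsf M,T_H)\le2(H+D)$.

*Proof.* On every path with $\nu\le t\le T_H$ we have $\sum_{l=\nu}^t(V^i_l-\epsilon/2)\le R^i_t\le H+D$. Hence $\text{loss}-\frac\epsilon2\cdot\text{duration}\le H+D$. For an admissible attack, the left side is at least half the loss. ∎

It remains to design a mediator under which false alarms are rare. Let $d<\infty$. For $0\le j\le d-2$, let $P_j$ be the orthogonal projection onto $L_j\cap L_{j+1}^\perp$, and let $P_{d-1}$ be the orthogonal projection onto $L_{d-1}$. These projections sum to the identity.

**Definition 4.** The *layered mediator* of radius $r$ keeps a ledger $W\in\mathbb R^N$, initially $0$. In each round it does the following.

1. Find $J=\{1\le j\le d-1:\ |P_jW|>r\}$ and the level $\ell=\min(J\cup\{d\})$.
2. Set $y=-\beta\sum_{j\in J}P_jW/|P_jW|$, which lies in $L_\ell$.
3. Take $(\rho,z)$ from (2) with $j=\ell$, and draw $\mathbf s_t\sim\rho$.
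4. Add $X_t=V_t+z$ to $W$.

Thus the mediator uses the equilibria whose noise is most confined, except when a component of the ledger needs a correction that they cannot supply.

**Proposition 2.** There is a constant $C$ such that the following hold for all $\epsilon\in[0,1]$.

(a) Let $d<\infty$, $h\ge1$ and $1/h\le\theta\le1$. Suppose that $\theta=1/h$ or $\epsilon\theta\ge\Psi$. Then the layered mediator of radius $h/\kappa$ satisfies $\mathbb E^{(\infty)}[T_{Ch}]\ge e^{\theta h}/\Psi$.

(b) If $d=\infty$, some mediator satisfies $\mathbb E^{(\infty)}[T_{C\log\gamma}]\ge\gamma$ for all $\gamma\ge2$.

(c) If $\pi$ is safe, there is a mediator under which $T_C=\infty$ almost surely.

Under each of these mediators, $\liminf_n\frac1n\sum_{t\le n}u(\mathbf s_t)\ge u_\pi$ almost surely.

### 4.2 Adversarial Strategy

For the lower bounds, the adversary sends a fixed sequence of signals that the honest mediator could itself have produced. The next proposition turns a bound on the loss from such attacks into a bound on the MTBFA.

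**Proposition 3.** Let $h\ge D+1$ and $\delta>0$. Let $G:[-2h,2h]^N\to(0,\infty)$ be convex and nondecreasing in each coordinate. Suppose that
$$\mathbb E_\rho\big[G(x+V-\epsilon\mathbf 1)\big]\ge G(x)+\delta \tag{4}$$
for every $x\in[-h,0]^N$ and every vertex $\rho$ of $\mathcal P$. Then $I_\epsilon(\mathsf M,T)\le h$ implies $\mathbb E^{(\infty)}[T]\le G(0)/\delta$.

We construct such a function from the chain $L_0\supset\dots\supset L_d$, and obtain a converse to Proposition 2.

**Proposition 4.** There are constants $c_1\in(0,1]$ and $C_1\ge1$ such that the following hold whenever $h\ge D+1$ and $I_\epsilon(\mathsf M,T)\le h$.

(a) If $d<\infty$, $1/h\le\theta\le1$ and $\epsilon\theta\le c_1\Psi$, then $\mathbb E^{(\infty)}[T]\le C_1e^{\theta h}/\Psi$.

(b) If $\pi$ is not safe and $\epsilon\le c_1$, then $\mathbb E^{(\infty)}[T]\le e^{C_1h}$.

### 4.3 Main Results

**Theorem 1.** Let $\pi$ have finite depth $d$, and put $\Gamma=\gamma\,\epsilon^{1+1/d}$. There are constants $\epsilon_0>0$ and $\gamma_0$ such that, uniformly over $0\le\epsilon\le\epsilon_0$ and $\gamma\ge\gamma_0$,
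$$I^*(\epsilon,\gamma)\asymp\begin{cases}\gamma^{1/(d+1)}, & \Gamma\le e,\\[6pt] \displaystyle\max_{1\le j\le d}\left(\frac{(\log\Gamma)^{2^j-1}}{\epsilon}\right)^{1/(2^j-1+d-j)}, & \Gamma>e.\end{cases} \tag{5}$$
In particular, $I^*(0,\gamma)\asymp\gamma^{1/(d+1)}$. For $0<\epsilon\le\epsilon_0$, the lower and upper limits of $I^*(\epsilon,\gamma)/\log\gamma$ as $\gamma\to\infty$ both have order $\epsilon^{-1/(2^d-1)}$.

**Theorem 2.** If $\pi$ is safe, then $d=\infty$ and $I^*(\epsilon,\gamma)=O(1)$. If $d=\infty$ and $\pi$ is not safe, then there are constants $\epsilon_0>0$ and $\gamma_0$ such that $I^*(\epsilon,\gamma)\asymp\log\gamma$, uniformly over $0\le\epsilon\le\epsilon_0$ and $\gamma\ge\gamma_0$.

**Theorem 3.** For all $N\ge2$ and $1\le d\le N$, there is an $N$-player game with $4d-2$ actions per player in which a welfare-maximizing CE has depth $d$.

For $N\ge2$ players and $\epsilon=0$, the optimal impact is therefore either bounded or has one of the orders
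$$\log\gamma,\quad \gamma^{1/(N+1)},\quad \gamma^{1/N},\quad\dots,\quad\gamma^{1/3},\quad\gamma^{1/2}.$$

*Remark 1.* The proofs of Theorems 1 and 2 use only that $\mathcal P$ is a polytope of distributions containing $\pi$. They therefore apply to coarse correlated equilibria. They also apply to $\mathcal P=\{\pi\}$, which is the mediator of Kazari et al. In that case $K(L_0)=\mathbb R^N_+$ and $L_1=\{0\}$, so $d=1$ unless the utilities are constant under $\pi$. The rate (5) becomes $\sqrt\gamma$ for $\gamma\epsilon^2\le e$ and $\epsilon^{-1}\log(\gamma\epsilon^2)$ otherwise, which agrees in order with their result for stationary attacks.

### 4.4 Implementation of the Mediator

The set $K(L_j)$ is the image of the polyhedron $\mathcal P(L_j)\times(L_j\cap\mathbb R^N_+)$ under the linear map $(\rho,z)\mapsto m(\rho)+z$. One linear program tests whether the preimage of $0$ is empty. If it is not, one further program per inequality finds the smallest face containing this preimage, and the image of that face spans $L_{j+1}$.

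Computing $d$ thus takes a number of linear programs that is polynomial in the size of the utility table. During play, the layered mediator stores $N$ numbers and solves one linear feasibility problem per round. Each player stores one number.

## 5 Examples

### 5.1 The Extended Game of Chicken

Kazari et al. evaluate their detector on the following game.

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| $A$ | 0, 0 | 6, 1 | 9, 3 |
| $B$ | 1, 6 | 5, 5 | 4, 2 |
| $C$ | 3, 9 | 2, 4 | 7, 7 |

Three regimes occur in it, depending on the reference equilibrium.

**Bounded impact.** The fair lottery over the pure equilibria $AC$ and $CA$ has $u_\pi=(6,6)$. These two profiles have opposite loss vectors, so the lottery is safe.

**Logarithmic impact.** The CE used by Kazari et al. gives each player $73/12$. The CE with probabilities $2/7,2/7,3/7$ on $AC,CA,CC$ gives each player $45/7>73/12$. Hence $0$ is interior to $K(L_0)$ and $d=\infty$. The only profile with welfare at least $73/6$ is $CC$, which is not an equilibrium, so safety fails for $\lambda=\mathbf 1$. The impact has order $\log\gamma$, even for $\epsilon=0$.

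**Square-root impact.** A welfare-maximizing CE has welfare in $[90/7,14)$, and $L_1\subseteq\mathbf 1^\perp$. No profile has welfare in this interval, so $\mathcal P(L_1)=\emptyset$ and $d=1$. Here no mediator improves on independent sampling by more than a constant factor.

### 5.2 A Game of Depth Two

Each of two players chooses a label in $\{+1,-1,2\}$ and one side of a coin. Different labels give utilities $(-6,-6)$. Equal labels give the following utilities.

| Common label | Coins agree | Coins differ |
|---|---|---|
| $+1$ | $5,\,-4$ | $1,\,-2$ |
| $-1$ | $-1,\,2$ | $-5,\,4$ |
| $2$ | $3,\,-3$ | $-3,\,3$ |

Let $\pi$ be label $2$ with independent fair coins. This is an instance of the construction that proves Theorem 3, and $d=2$. The optimal orders are $\gamma^{1/3}$ and $\epsilon^{-1/3}\log\gamma$, compared with $\gamma^{1/2}$ and $\epsilon^{-1}\log\gamma$ for independent sampling from $\pi$.

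The cube root has a simple intuition. Label $2$ leaves the sum of the cumulative utilities unchanged, while their difference performs a random walk. Keeping the difference within $h$ for $\gamma$ rounds takes about $\gamma/h$ rounds with labels $\pm1$. Those rounds move the sum by about $\sqrt{\gamma/h}$, which equals $h$ when $h=\gamma^{1/3}$.

## 6 Conclusion

We determined the order of the smallest impact that a mediator and a detector can jointly guarantee against non-stationary attacks on any player, when each round is conditionally a CE. The order achieved by independent sampling is optimal at depth one and can be improved at every greater depth. Decentralized CUSUM tests suffice for all the upper bounds, while the lower bounds hold for centralized randomized detectors.

Our constants depend on the game, and our examples of intermediate depth rely on exact linear relations among the utilities. We have not determined the rates for adaptive mediators facing only stationary attacks. Nor do we cover mediators whose recommendations are obeyed only because past recommendations remain hidden.

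## Appendix A: Proofs of Theorems and Propositions

### A.1 Proof of Proposition 2

For a scalar or a vector $y$, let $\varphi(y)=\sqrt{r^2+|y|^2}$. This function is 1-Lipschitz and at least $|y|$. By concavity of the square root,
$$\varphi(y+x)\le\varphi(y)+\frac{y\cdot x}{\varphi(y)}+\frac{|x|^2}{2r}. \tag{6}$$
Also, $|y|/\varphi(y)\ge1/2$ when $|y|\ge r$. We use $e^x\le1+x+x^2$ for $|x|\le1$. Expectations of one-step increments are conditional on the past.

**Lemma 1.** Let $r\ge1/\kappa$. Let $Y_t$ be an adapted process with $Y_0=0$ and increments of norm at most $D$. Suppose that its mean increment is $-\beta Y_t/|Y_t|$ whenever $|Y_t|>r$. Then
$$\mathbb P\Big(\max_{t\le n}|Y_t|>x\Big)\le(n+1)e^{\kappa(2r-x)}.$$
In particular, $|Y_n|=O(\log n)$ almost surely.

*Proof.* Let $\Delta=\varphi(Y_{t+1})-\varphi(Y_t)$. If $|Y_t|>r$, then (6) gives $\mathbb E\Delta\le-\beta/2+\kappa D^2/2\le-\beta/4$. Hence
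$$\mathbb Ee^{\kappa\Delta}\le1-\kappa\beta/4+\kappa^2D^2\le1.$$
If $|Y_t|\le r$, then $\varphi(Y_{t+1})\le\sqrt2\,r+D\le2r$. Therefore $\mathbb Ee^{\kappa\varphi(Y_\tau)}\le(n+1)e^{2\kappa r}$ for every stopping time $\tau\le n$. The first claim follows from Markov's inequality, and the second from the Borel–Cantelli lemma. ∎

**Part (a).** Put $r=h/\kappa$, $\gamma=e^{\theta h}/\Psi$ and $n=\lfloor2\gamma\rfloor$. Define weights
$$\sigma_1=\kappa\theta,\qquad\sigma_{j+1}=\frac{\sigma_j}{4\kappa}\max\{\sigma_j,1/r\}.$$
By induction, $\sigma_j\le\kappa\theta_j$, and
$$\sigma_{j+1}\le\sigma_j/4,\qquad\sigma_{d+1}\le\kappa\Psi/4. \tag{7}$$

Fix a player $i$. Let $\xi_t=\mathbf e_i\cdot P_0X_t$, and let $Q_t$ be the CUSUM statistic with increments $\xi_t-\epsilon/2$. Since $\mathbb EX_t=y$ and $P_0y=0$, we have $\mathbb E\xi_t=0$. Define
$$f_t=\sigma_1\varphi(Q_t)+\sum_{j=1}^{d-1}\sigma_{j+1}\varphi(P_jW_t).$$
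Let $\Delta$ be the value that $f_t-f_{t-1}$ would take if $Q_t$ were replaced by $Q_{t-1}+\xi_t$. As $0\le Q_t\le|Q_{t-1}+\xi_t|$, we always have $f_t-f_{t-1}\le\Delta$. If $Q_{t-1}>2r$, then $Q_t=Q_{t-1}+\xi_t-\epsilon/2\ge r$, and so
$$f_t-f_{t-1}\le\Delta-\sigma_1\epsilon/4. \tag{8}$$

*One step.* In a round of level $\ell$ we have $X_t\in L_{\ell-1}$. Hence $P_{k-1}X_t=0$ for $k<\ell$, and only the terms with weights $\sigma_k$, $k\ge\ell$, contribute to $\Delta$. Thus $|\Delta|\le2D\sigma_\ell\le1$.

Apply (6) to each of these terms. The linear part has mean at most $-\beta/2$ for the components $j\in J$, and mean zero for the others. If $\ell<d$, then $\ell\in J$. Consequently,
$$\mathbb Ee^\Delta\le1-\tfrac\beta2\sigma_{\ell+1}\mathbb I\{\ell<d\}+D^2\sigma_\ell/r+4D^2\sigma_\ell^2 .$$
The last two terms sum to at most $5D^2\sigma_\ell\max\{\sigma_\ell,1/r\}=\frac\beta2\sigma_{\ell+1}$. Therefore
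$$\mathbb Ee^\Delta\le1+\sigma_{d+1}\mathbb I\{\ell=d\}. \tag{9}$$

*Many steps.* We claim that every stopping time $\tau\le n$ satisfies
$$\mathbb Ee^{f_\tau}\le2e^{6\theta h}. \tag{10}$$
Note that $\sigma_1r=\theta h$ and $f_0\le2\theta h$. By (7), we also have $n\sigma_{d+1}\le e^{\theta h}/80$.

Suppose first that $\theta=1/h$. Then $n\sigma_{d+1}\le1$, and $\exp(f_t-t\sigma_{d+1})$ is a supermartingale by (9). Thus $\mathbb Ee^{f_\tau}\le e^3$, which gives (10).

Suppose next that $\epsilon\theta\ge\Psi$. Then $\sigma_{d+1}\le\sigma_1\epsilon/4$ by (7). By (8) and (9), $e^{f_t}$ can increase in conditional mean only if $\ell=d$ and $Q_{t-1}\le2r$. In such a round $J$ is empty, so $f_{t-1}\le2\sqrt5\,\sigma_1r\le5\theta h$. The mean increase is then at most $\sigma_{d+1}e^{5\theta h}$. Hence $\mathbb Ee^{f_\tau}\le e^{2\theta h}+n\sigma_{d+1}e^{5\theta h}$, which again gives (10).

*False alarms.* Let $b\ge d+6$. Since $f_t\ge\sigma_1Q_t$ and $\theta h\ge1$, inequality (10) yields
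$$\mathbb P\Big(\max_{t\le n}Q_t>br\Big)\le2e^{6-b}.$$
By (3), $n+1\le3\gamma\le3e^hh^{d+1}\le3e^{(d+2)h}$. Lemma 1 applies to $P_jW_t$ for each $1\le j\le d-1$, and gives
$$\mathbb P\Big(\max_{t\le n}|P_jW_t|>br\Big)\le3e^{(d+4-b)h}\le3e^{d+4-b}.$$
Choose the constant $b$ so large that, with probability at least $1/2$, none of these events occurs for any $i$ or $j$. In that case, (1) and $V_t\le X_t$ imply, for all $i$ and all $t\le n$,
$$R^i_t\le Q_t+2\sum_{j=1}^{d-1}\max_{k\le t}|P_jW_k|\le2dbr.$$
With $C\ge2db/\kappa$ we obtain $\mathbb E^{(\infty)}[T_{Ch}]\ge(n+1)/2\ge\gamma$.

**Part (b).** Here $L_N=L_{N+1}$. Keep a ledger as in Definition 4, but always use (2) with $j=N+1$. Take $y=-\beta W/|W|$ if $|W|>1/\kappa$, and $y=0$ otherwise. The ledger stays in $L_N$, so this rule is well defined.

Apply Lemma 1 with $r=1/\kappa$ and $n=\lfloor2\gamma\rfloor$. With probability at least $1/2$,
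$$\max_{t\le n}|W_t|\le\big(2+\log(6\gamma)\big)/\kappa.$$
Since $R^i_t\le2\max_{k\le t}|W_k|$, the claim follows as in part (a).

**Part (c).** We use the following theorem of Block and Levin (1970), which Gelfand et al. (2010) apply similarly to match empirical averages. *For every finite $F\subset\mathbb R^N$ there is $M$ such that every sequence with $x_{k+1}-x_k\in F$ and $x_k\cdot(x_{k+1}-x_k)\le0$ for all $k$ satisfies $|x_k|\le|x_0|+M$.*

Start from $W=0$. Before each round, while some coordinate $W^i$ is negative, add $\mathbf e_i$ to $W$. Then draw $\mathbf s_t$ from the distribution given by Definition 2 for $\lambda=W$, and add $V_t$ to $W$. Every update satisfies the hypothesis of the theorem with $F=V(\mathcal A)\cup\{\mathbf e_1,\dots,\mathbf e_N\}$. Hence $|W|\le M$ and $R^i_t\le2M$ at all times.

**Long-run utilities.** In all three cases $\sum_{t\le n}V_t\le W_n$, so it suffices that $W_n/n\to0$ almost surely. In (c) the ledger is bounded, and in (b) Lemma 1 applies. In (a), Lemma 1 handles $P_jW$ for $j\ge1$, and $P_0W$ is a martingale with bounded increments. ∎

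### A.2 Proof of Proposition 3

For a feasible history $\eta$ of length $t$, let $w(\eta)=\mathbb P(T>t\mid\eta)$. This probability does not increase when $\eta$ is extended. Define
$$B^i(\eta)=\sup\ \sum_{k=1}^n w(\eta\,\mathbf a_1\cdots\mathbf a_{k-1})\big(V^i(\mathbf a_k)-\epsilon\big),$$
where the supremum is over $n\ge0$ and feasible extensions $\eta\,\mathbf a_1\cdots\mathbf a_n$.

If $w(\eta)>0$, the sum equals $w(\eta)(\text{loss}-\epsilon\cdot\text{duration})$ for the attack that sends $\mathbf a_1,\dots,\mathbf a_n$ after $\eta$. Whenever the sum is positive, this attack is admissible and its loss is at most $h$. Hence $0\le B^i(\eta)\le h\,w(\eta)$. This also holds when $w(\eta)=0$.

Let $\eta\mathbf a$ be feasible. Restricting the supremum to extensions that begin with $\mathbf a$ gives
$$B(\eta)\ge w(\eta)\big(V(\mathbf a)-\epsilon\mathbf 1\big)+B(\eta\mathbf a). \tag{11}$$
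Put $x(\eta)=-B(\eta)/w(\eta)\in[-h,0]^N$, with $x(\eta)=0$ if $w(\eta)=0$. Define
$$\Phi(\eta)=w(\eta)\big[G(0)-G(x(\eta))\big]\in[0,G(0)].$$

Suppose that $w(\eta)>0$, and let $q=w(\eta\mathbf a)/w(\eta)\in[0,1]$. Then (11) reads $x(\eta)+V(\mathbf a)-\epsilon\mathbf 1\le q\,x(\eta\mathbf a)$. By monotonicity and convexity,
$$G\big(x(\eta)+V(\mathbf a)-\epsilon\mathbf 1\big)\le q\,G(x(\eta\mathbf a))+(1-q)G(0).$$
Equivalently,
$$\Phi(\eta\mathbf a)\le w(\eta)\big[G(0)-G(x(\eta)+V(\mathbf a)-\epsilon\mathbf 1)\big].$$

By linearity, (4) holds for all $\rho\in\mathcal P$. Averaging over the mediator's next signal therefore gives
$$\mathbb E^{(\infty)}[\Phi(\eta\,\mathbf s_{t+1})\mid\eta]\le\Phi(\eta)-\delta\,w(\eta),$$
which is also true when $w(\eta)=0$. Taking expectations and summing over $t\ge0$, we obtain $\delta\sum_{t\ge0}\mathbb P^{(\infty)}(T>t)\le G(0)$. ∎

### A.3 Proof of Proposition 4

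**Lemma 2.** If $d<\infty$, there are vectors $\lambda_1,\dots,\lambda_{d+1}$ of $\ell_1$-norm at most one with the following properties.

1. For $j\le d$, we have $\lambda_j\perp L_j$, and $\lambda_j\cdot V(\mathbf a)\ne0$ whenever $V(\mathbf a)\notin L_j$.
2. For $j\le d$, we have $\lambda_j\cdot m(\rho)\ge0$ for $\rho\in\mathcal P(L_{j-1})$, and $\lambda_j\cdot\mathbf e_i>0$ for $\mathbf e_i\in L_{j-1}\setminus L_j$.
3. We have $\lambda_{d+1}\cdot m(\rho)>0$ for $\rho\in\mathcal P(L_d)$, and $\lambda_{d+1}\cdot\mathbf e_i>0$ for $\mathbf e_i\in L_d$.

*Proof.* Let $j\le d$. Faces of polyhedra are exposed, so some $\lambda_j\perp L_j$ is positive on $K(L_{j-1})\setminus L_j$. The set $K(L_{j-1})$ contains $m(\rho)$ for every $\rho\in\mathcal P(L_{j-1})$. Since it contains $0$, it also contains every $\mathbf e_i\in L_{j-1}$. This gives property 2.

Within $L_j^\perp$, property 2 follows from finitely many strict inequalities that $\lambda_j$ satisfies. There is one for each vertex $\rho$ of $\mathcal P(L_{j-1})$ with $m(\rho)\notin L_j$, and one for each $\mathbf e_i\in L_{j-1}\setminus L_j$. We may therefore perturb $\lambda_j$ within $L_j^\perp$ to avoid the finitely many hyperplanes excluded by property 1.

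If $\mathcal P(L_d)$ is empty, take $\lambda_{d+1}=\mathbf 1$. Otherwise, since $0\notin K(L_d)$, some linear functional is at least $1$ on $K(L_d)$. It is nonnegative on each $\mathbf e_i\in L_d$, because these are recession directions of $K(L_d)$. Adding a small positive multiple of $\mathbf 1$ gives property 3. Finally, rescale all the vectors. ∎

**Part (a).** Let $0<\alpha\le1/(3D)$ be a small constant, and define new weights
$$\sigma_1=\alpha\theta,\qquad\sigma_{j+1}=\alpha\,\sigma_j\max\{\sigma_j,1/h\}.$$
Then $\sigma_{j+1}\le\alpha\sigma_j$, and by induction $\sigma_j\ge\alpha^{2^j-1}\theta_j$. In particular, $\sigma_{d+1}$ is at least a constant times $\Psi$. Put
$$\phi(y)=y+\frac{y^2}{8h},\qquad g(x)=\sum_{j=1}^{d+1}\sigma_j\,\phi(\lambda_j\cdot x),\qquad G=e^g.$$
The function $G$ is convex and $G(0)=1$. On $[-2h,2h]$ we have $1/2\le\phi'\le3/2$. On $[-h,0]^N$ we have $g\ge-2\sigma_1h\ge-\theta h$.

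*Monotonicity.* By Lemma 2, for each $i$ the sequence $\lambda_1\cdot\mathbf e_i,\dots,\lambda_{d+1}\cdot\mathbf e_i$ has a nonzero term, and its first nonzero term is positive. For small $\alpha$, this term dominates the later ones in
$$\partial_ig(x)=\sum_j\sigma_j\,\phi'(\lambda_j\cdot x)\,\lambda_j\cdot\mathbf e_i.$$
So $G$ is nondecreasing in each coordinate on $[-2h,2h]^N$.

*Growth.* Fix $x\in[-h,0]^N$ and a vertex $\rho$ of $\mathcal P$. Let $\Delta=g(x+V)-g(x)$, so that $|\Delta|\le3D\sigma_1\le1$. Let $j\le d+1$ be the largest index with $\rho\in\mathcal P(L_{j-1})$.

Under $\rho$ we have $\lambda_k\cdot V=0$ for all $k<j$. With $Y=\lambda_j\cdot V$ and $y=\lambda_j\cdot x$, it follows that
$$\Delta=\sigma_j\big[\phi(y+Y)-\phi(y)\big]+Z,$$
where $|Z|\le3D\sigma_{j+1}$ if $j\le d$, and $Z=0$ if $j=d+1$. The bracket equals $\phi'(y)Y+Y^2/(8h)$, and its absolute value is at least $|Y|/2$.

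If $j=d+1$, then $\mathbb E_\rho Y>0$ by property 3, and
$$\mathbb E_\rho e^\Delta\ge1+\mathbb E_\rho\Delta\ge1+\sigma_{d+1}\mathbb E_\rho[Y]/2.$$

If $j\le d$, then $\mathbb E_\rho Y\ge0$ by property 2. Since $\rho\notin\mathcal P(L_j)$, property 1 gives $v:=\mathbb E_\rho Y^2>0$. Using $(a+b)^2\ge a^2/2-b^2$, we get
$$\mathbb E_\rho\Delta\ge\frac{v\sigma_j}{8h}-3D\sigma_{j+1},\qquad\mathbb E_\rho\Delta^2\ge\frac{v\sigma_j^2}{8}-9D^2\sigma_{j+1}^2.$$
As $e^\Delta\ge1+\Delta+\Delta^2/3$ for $\Delta\ge-1$,
$$\mathbb E_\rho e^\Delta-1\ge\frac v{24}\,\sigma_j\max\{\sigma_j,1/h\}-6D^2\sigma_{j+1}=\Big(\frac v{24\alpha}-6D^2\Big)\sigma_{j+1}.$$
For small $\alpha$, this is at least $\sigma_{d+1}$.

There are finitely many vertices, so $\alpha$ can be fixed independently of $\rho$, $x$, $\theta$ and $h$. Thus there is a constant $c_1\in(0,1/4]$ such that $\mathbb E_\rho e^\Delta\ge1+4c_1\Psi$ in all cases.

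Subtracting $\epsilon\mathbf 1$ from the argument lowers $g$ by at most $3\sigma_1\epsilon\le\theta\epsilon\le c_1\Psi$. Hence
$$\mathbb E_\rho G(x+V-\epsilon\mathbf 1)\ge(1+4c_1\Psi)(1-c_1\Psi)\,G(x)\ge G(x)+c_1\Psi e^{-\theta h}.$$
Proposition 3 now gives the claim.

**Part (b).** Since $\pi$ is not safe, there is $\lambda\ge0$ such that $\lambda\cdot V>0$ has positive probability under every vertex $\rho$. Scale $\lambda$ so that $\mathbb E_\rho e^{\lambda\cdot V}\ge3$ for all vertices, and let $G(x)=e^{\lambda\cdot x}$.

If $\epsilon\|\lambda\|_1\le\log(3/2)$, the left side of (4) is at least $2G(x)$. So (4) holds with $\delta=e^{-\|\lambda\|_1h}$, and Proposition 3 gives the claim. Decreasing $c_1$ and increasing $C_1$ if necessary makes the constants common to both parts. ∎

### A.4 Proof of Theorem 1

For $\Lambda\ge1$ and $0<\epsilon\le1$, define
$$h(\Lambda,\epsilon)=\max_{1\le j\le d}\big(\Lambda^{2^j-1}/\epsilon\big)^{1/(2^j-1+d-j)}.$$
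The second line of (5) is $h(\log\Gamma,\epsilon)$. Each denominator $2^j-1+d-j$ is at least $\max\{d,2^j-1\}$. Using the terms $j=1$ and $j=d$ for the lower bound, we find
$$\max\{\epsilon^{-1/d},\Lambda\}\le h(\Lambda,\epsilon)\le\Lambda\epsilon^{-1/d}. \tag{12}$$
Changing $\Lambda$ or $\epsilon$ by a constant factor changes $h(\Lambda,\epsilon)$ by at most that factor.

For $h=h(\Lambda,\epsilon)$ and $\theta=\Lambda/h$, we have $1/h\le\theta\le1$. By (3) and (12),
$$\Psi=\epsilon\theta,\qquad\epsilon^{1+1/d}\le\Psi\le\Lambda\,\epsilon^{1+1/d}. \tag{13}$$

**Upper bound.** If $\Gamma\le e$, take $h=\gamma^{1/(d+1)}$ and $\theta=1/h$. Then $e^{\theta h}/\Psi=e\gamma$.

If $\Gamma>e$, take $\Lambda=2\log\Gamma$, $h=h(\Lambda,\epsilon)$ and $\theta=\Lambda/h$. By (13), $\epsilon\theta=\Psi$ and
$$\frac{e^{\theta h}}{\Psi}\ge\frac{\gamma\,\Gamma}{2\log\Gamma}\ge\gamma.$$
In both cases, Propositions 1 and 2(a) give $I^*(\epsilon,\gamma)=O(h)$, and $h$ has the order stated in (5).

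**Lower bound.** Let $\Gamma_0=\max\{e^2,C_1^2\}$.

Suppose first that $\Gamma\le\Gamma_0$. Take $h=c\,\gamma^{1/(d+1)}$ and $\theta=1/h$, where $c$ is a small constant. Then
$$\epsilon\theta/\Psi=\epsilon h^d=c^d\,\Gamma^{d/(d+1)}\le c_1,\qquad C_1e^{\theta h}/\Psi=C_1e\,c^{d+1}\gamma<\gamma.$$
For large $\gamma_0$ we also have $h\ge D+1$. By Proposition 4(a), no pair with MTBFA at least $\gamma$ has impact at most $h$, so $I^*\ge h$. This proves the lower bound for $\Gamma\le e$. It also proves it for $e<\Gamma\le\Gamma_0$, because there (12) gives
$$h(\log\Gamma,\epsilon)\le\epsilon^{-1/d}\log\Gamma_0\le\gamma^{1/(d+1)}\log\Gamma_0.$$

Suppose now that $\Gamma>\Gamma_0$. Take $\Lambda=\frac12\log\Gamma$, $\epsilon'=\epsilon/c_1$, $h=h(\Lambda,\epsilon')$ and $\theta=\Lambda/h$. For small $\epsilon_0$ we have $\epsilon'\le1$ and, by (12), $h\ge D+1$. Applying (13) with $\epsilon'$ gives $\epsilon\theta=c_1\Psi$ and $\Psi\ge\epsilon^{1+1/d}$. Therefore
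$$C_1e^{\theta h}/\Psi\le C_1\gamma/\sqrt\Gamma<\gamma.$$
Proposition 4(a) yields $I^*\ge h\asymp h(\log\Gamma,\epsilon)$.

Finally, fix $\epsilon>0$ and let $\gamma\to\infty$. The term $j=d$ in (5) is $\epsilon^{-1/(2^d-1)}\log\Gamma$, and all other terms are $o(\log\gamma)$. ∎

### A.5 Proof of Theorem 2

If $\pi$ is safe, Propositions 1 and 2(c) give $I^*=O(1)$. Theorem 1 then rules out finite depth.

If $d=\infty$, Propositions 1 and 2(b) give $I^*=O(\log\gamma)$. If $\pi$ is not safe, Proposition 4(b) with $h=(\log\gamma)/(2C_1)$ gives $I^*\ge h$ for $\epsilon\le c_1$ and large $\gamma$. ∎

### A.6 Proof of Theorem 3

**The game.** Since $d\le N$, we can choose linearly independent vectors $b_1,\dots,b_{d-1}$ in $\mathbf 1^\perp$. Put $b_0=2\mathbf e_1-\mathbf e_2$ and $b_d=0$. The vectors $b_0,\dots,b_{d-1}$ are linearly independent, and each has a positive and a negative coordinate.

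Each player chooses a label in $\{\pm1,\dots,\pm(d-1),d\}$ and a coin in $\{\pm1\}$. Let $\xi$ be the product of the coins, and let $E_k$ be the event that all players choose label $k$. On $E_k$ the utility vector is
$$\operatorname{sgn}(k)\,b_{|k|}+\xi\,b_{|k|-1}.$$
If the labels are not all equal, the utility vector is $-M\mathbf 1$, where $M>0$ and $-M$ is below every other utility.

A common label with independent fair coins is a Nash equilibrium, since a change of coin has no effect in expectation and a change of label yields $-M$. Let $\pi$ be this equilibrium for label $d$. Then $u_\pi=0$ and $V=-u$.

**Its correlated equilibria.** Let $\rho$ be any CE. If player $i$ flips her coin whenever she is recommended label $k$, her expected utility changes by
$$-2\,b^i_{|k|-1}\,\mathbb E_\rho[\xi\,\mathbb I\{E_k\}].$$
This is nonpositive for every $i$, and $b_{|k|-1}$ has coordinates of both signs. Hence $\mathbb E_\rho[\xi\,\mathbb I\{E_k\}]=0$. Writing $p$ for the probability that the labels are not all equal, we obtain
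$$m(\rho)=pM\mathbf 1-\sum_k\rho(E_k)\operatorname{sgn}(k)\,b_{|k|}. \tag{14}$$
The welfare of $\rho$ is thus $-pMN\le0$, so $\pi$ maximizes welfare among CEs.

**The depth.** For $1\le j\le d$, let $S_j=\operatorname{conv}\{\pm b_j,\dots,\pm b_d\}$. This set is symmetric, so $0$ lies in its relative interior. We show by induction that $L_j=\operatorname{span}S_j$.

By (14), $\mathbf 1\cdot x\ge0$ on $K(L_0)$, and equality requires $p=0$ and $z=0$. Every lottery over the common-label equilibria is a CE. Hence the face on which equality holds is exactly $S_1$, and $L_1=\operatorname{span}S_1$.

Suppose that $L_j=\operatorname{span}S_j$. This space lies in $\mathbf 1^\perp$, so its only nonnegative vector is $0$. By linear independence, $V(\mathbf a)\in L_j$ exactly when $\mathbf a\in E_k$ for some label with $|k|\ge j+1$. For $j<d$, equation (14) then gives $K(L_j)=S_{j+1}$, and so $L_{j+1}=\operatorname{span}S_{j+1}$. For $j=d$ there is no such label, and $K(L_d)$ is empty. Hence $\pi$ has depth $d$. ∎
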